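# MUSS from a Single Lemma: A Short Proof of the Multilevel Selection Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

MUSS, due to Nguyen and Kan, selects $k$ relevant and diverse items by running a greedy rule on clusters, then inside the chosen clusters, and finally on the pooled candidates. Their main theorem says that the output approximates the optimum within a factor that depends only on the parameters, up to an error proportional to the cluster radius. The known proof uses four lemmas and the approximation theorem of Borodin et al. We give a proof that uses one short lemma and no outside result. For equal cluster-level and item-level trade-offs, we match or improve the published constants. For unequal trade-offs, a six-item example shows that the published factor needs a correction. Our factor is valid for all trade-offs and is optimal up to an absolute constant. The same lemma also yields the $1/16$ guarantee for the distributed method DGDS.

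## 1 Introduction

**Selecting relevant and diverse items** is a basic step in recommendation and retrieval. A standard objective adds the qualities of the selected items to the sum of their pairwise distances. On large data, one first reduces the input to a small pool of candidates and then selects greedily from the pool. DGDS (Ghadiri and Schmidt, 2019) builds the pool from a random partition. MUSS (Nguyen and Kan, 2026) builds it from a few greedily chosen clusters.

**Challenges** in analyzing MUSS come from the discarded clusters. An optimal solution may lie entirely inside them, and the decision to discard them is based only on centroids and median qualities. A proof must connect that decision to the value of the final selection.

**Existing analysis** makes the connection through the best $k$-subset of the pool. Nguyen and Kan compare this subset with the global optimum in their Lemmas 1, 5, 6 and 7. They then compare it with the output by a theorem of Borodin et al. (2017). We know of no other proof of their guarantee. Appendix A covers related work.

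**In this work**, we bound the optimum directly by the output. The final greedy run defines an average distance to the selected items, and this distance has a small sum over every small subset of the pool. Our contributions are as follows.

- We prove the MUSS guarantee (Theorem 8 of Nguyen and Kan) by applying this one fact to three subsets. The proof allows any number of items to be kept per cluster.
- We show that the published formula for the factor fails for some unequal trade-offs, and that ours has the right order for all parameter values.
- We derive their DGDS guarantee (their Theorem 4) from the same fact.

## 2 Multilevel Subset Selection

### 2.1 Problem Formulation

Let $\mathcal U$ be a finite set of items located in a metric space with distance $d$. Distinct items may share a location. Each item has a quality $q(u)\ge0$. For $A\subseteq\mathcal U$, define

$$
Q(A)=\sum_{u\in A}q(u),\qquad D(A)=\sum_{u,v\in A}d(u,v),\qquad F(A)=\lambda Q(A)+(1-\lambda)D(A).
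$$

Let $\mathcal O$ maximize $F$ among subsets of size $k$. As in the proofs of Nguyen and Kan, $k\ge2$, $0<\lambda<1$, and $D$ sums over ordered pairs. Our two theorems also hold, with the same constants, for unordered pairs (Appendix B.5).

### 2.2 Multilevel Selection

*Greedy selection with weights $(a,b)$* first picks an element $y_1$ of highest quality. At step $j$ it picks a remaining element $y_j$ that maximizes

$$
a\,q(y)+b\sum_{i<j}d(y,y_i).
$$

It stops when it reaches the requested size or exhausts its input. Ties are broken arbitrarily.

MUSS has further parameters $2\le m\le k$, $1\le k'\le k$ and $0\le\lambda_c<1$. We describe the version covered by the main theorem of Nguyen and Kan, in which the last stage scales quality by $\sigma=1/2$.

**Step 1:** Partition $\mathcal U$ into at least $m$ clusters. Represent each cluster by its centroid, whose quality is the median quality in the cluster. Let $r$ be the largest distance from an item to its centroid. Greedily select centroids $c_1,\dots,c_m$ with weights $(\lambda_c,1-\lambda_c)$, and keep their clusters $\mathcal U_1,\dots,\mathcal U_m$.

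**Step 2:** In each kept cluster, greedily select a set $\mathcal S_i$ of $\min\{k',|\mathcal U_i|\}$ items with weights $(\lambda,1-\lambda)$.

**Step 3:** Let $\mathcal S^*$ consist of $k$ items of highest quality in $\mathcal U$. From the pool $\mathcal P=\mathcal S^*\cup\mathcal S_1\cup\dots\cup\mathcal S_m$, greedily select $k$ items with weights $(\lambda/2,1-\lambda)$. The output is $\mathcal S=\{z_1,\dots,z_k\}$, numbered in order of selection.

DGDS runs Step 2 with $k'=k$ on every part of a partition. It then runs Step 3 with the union of the resulting sets as the pool $\mathcal P$.

**Normalization.** From now on, replace $q$ by $\lambda q$ and $d$ by $(1-\lambda)d$, so that $F=Q+D$. The weights in the three steps become $(\theta,1)$, $(1,1)$ and $(\frac12,1)$, and the radius becomes $\rho$, where

$$
\theta=\frac{\lambda_c(1-\lambda)}{\lambda(1-\lambda_c)},\qquad \rho=(1-\lambda)r.
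$$

### 2.3 Theoretical Properties

We state the results here and prove them in Appendix B. For any point $x$ of the metric space and any finite set $A$, define

$$
h(x)=\binom k2^{-1}\sum_{1\le i<j\le k}d(x,z_i),\qquad h(A)=\sum_{x\in A}h(x).
$$

Since $h$ is an average of distances to fixed points, the triangle inequality gives

$$
|h(x)-h(y)|\le d(x,y)\le h(x)+h(y),\qquad\text{and hence}\qquad D(A)\le2(|A|-1)\,h(A). \tag{1}
$$

**Lemma 1.** *For either algorithm, every $A\subseteq\mathcal P$ satisfies*

$$
Q(A)+(k-1)\,h(A)\le\Bigl(1+\frac{|A|}k\Bigr)F(\mathcal S).
$$

*In particular, the left side is at most $2F(\mathcal S)$ when $|A|\le k$.*

Its first consequence concerns DGDS.

**Theorem 2.** *For every partition of $\mathcal U$, the output of DGDS satisfies $F(\mathcal S)\ge\frac1{16}F(\mathcal O)$.*

For MUSS, put

$$
K=\frac{k(k-1)}{m(m-1)},\qquad \gamma=\max\Bigl\{K\theta,\ \frac km\Bigr\},\qquad s=\Bigl\lceil\frac k{k'}\Bigr\rceil .
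$$

The main theorem follows by applying Lemma 1 to three sets: the best items of the kept clusters, proxies for the optimal items in those clusters, and $\mathcal S^*$.

**Theorem 3.** *For every clustering, the output of MUSS satisfies*

$$
F(\mathcal S)\ge\frac1\alpha F(\mathcal O)-r\frac\beta\alpha,
\qquad\text{where}\quad \alpha=2+4s+8\gamma,\quad \beta=8(1-\lambda)k(k-1).
$$

### 2.4 Discussion

**Comparison of constants.** The guarantee is equivalent to $F(\mathcal O)\le\alpha F(\mathcal S)+\beta r$, so decreasing either constant strengthens it. Nguyen and Kan take $k'=k$ in their proof and arrive at

$$
\alpha_0=4+10K\,\frac{1-\lambda}{1-\lambda_c},\qquad
\beta_0=\Bigl(4+\frac5{1-\lambda_c}\Bigr)(1-\lambda)k(k-1).
$$

We always have $\beta<\beta_0$. For $k'=k$, our factor is $\alpha=6+8\gamma$, which depends only on $k,m,\lambda,\lambda_c$, as their statement requires. If also $\lambda_c=\lambda$, then

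$$
\alpha=6+8K\le4+10K=\alpha_0 .
$$

Both factors equal $14$ when $m=k$, and ours is smaller when $m<k$.

**Unequal trade-offs.** We do not prove the bound with $\alpha_0$ for all $\lambda_c\ne\lambda$, because it is false in that generality (Section 3.1). The published argument bounds an objective weighted by $\lambda_c$ by one weighted by $\lambda$ (their Lemma 5, as used in their Lemma 6). This change of weights costs a factor $\max\{\lambda_c/\lambda,\ (1-\lambda_c)/(1-\lambda)\}$. Including it turns $\alpha_0$ into $4+10K\max\{1,\theta\}$.

Theorem 3 implies this corrected bound for all trade-offs. Indeed, $1\le k/m\le K$ gives

$$
6+8\gamma\le6+8K\max\{1,\theta\}\le4+10K\max\{1,\theta\}.
$$

We do not determine the exact set of parameters for which the uncorrected value $\alpha_0$ remains valid.

**Source of the simplification.** The earlier greedy estimate concerns only rejected items. Lemma 1 also covers the selected items, at a total cost of one extra $F(\mathcal S)$. It therefore applies to every subset of the pool, so neither the optimum of the pool nor a theorem about approximating it is needed. Its left side is also additive over items. Replacing centroids by items, or using a proxy several times, then requires no accounting of pairs.

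## 3 Examples

### 3.1 The Published Factor

**Setup.** This example uses the original, unnormalized units. Take $k=m=k'=2$, $\lambda=0.01$ and $\lambda_c=0.5$. On the real line, place two items at each of the points $0$, $1$ and $100$, with qualities $101$, $100$ and $0$, respectively. The optimal clustering into three clusters has $r=0$.

**Results.** Step 1 first keeps the cluster at $0$. It then prefers the cluster at $1$, with score $50.5$, to the cluster at $100$, with score $50$. The pool consists of the four items at $0$ and $1$, so

$$
F(\mathcal S)\le0.01\cdot202+0.99\cdot2=4,\qquad F(\mathcal O)\ge0.99\cdot200=198 .
$$

Here $\alpha_0=23.8$, and thus $\alpha_0F(\mathcal S)+\beta_0r\le95.2<F(\mathcal O)$. The bound also fails for unordered pairs, where $F(\mathcal S)\le3.01$ and $F(\mathcal O)\ge99$.

### 3.2 Dependence on the Parameters

Similar instances show that no term of our factor can be dropped.

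**Proposition 4.** *Fix $k,m,k',\lambda,\lambda_c$. If MUSS satisfies $F(\mathcal O)\le\alpha'F(\mathcal S)+\beta'r$ on all instances, then*

$$
\alpha'\ge\max\Bigl\{1,\ \frac k{4m},\ \frac k{4k'},\ \frac{K\theta}2\Bigr\}\ge\frac\alpha{54}.
$$

## 4 Conclusion

One inequality for the final greedy run gives the guarantees of both MUSS and DGDS. For MUSS, it also gives the worst-case factor up to an absolute constant, namely $k/k'+k/m+K\theta$. The best numerical constants remain to be found.

## Appendix A. Related Work

### A.1 Greedy Selection

Ravi et al. (1994) proved a factor of $4$ for greedy maximization of the sum of distances, and Birnbaum and Goldman (2009) improved it to $2$. Borodin et al. (2017) obtained the factor $2$ with an added monotone submodular quality term. Their proof splits the optimum according to its overlap with each greedy prefix, and combines four relations with suitably chosen multipliers. We use none of these guarantees. The last inequality in (1) is a weighted form of the averaged triangle inequality of Ravi et al.

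### A.2 Distributed and Multilevel Selection

Ghadiri and Schmidt (2019) proved a $1/31$ guarantee for DGDS, in expectation and for $k\ge10$. They allow submodular quality, whereas Nguyen and Kan (2026) and this paper treat additive quality. Both earlier analyses begin by bounding the contribution of a rejected item.

Our treatment of rejected items follows Lemma 1 of Nguyen and Kan, which adds the greedy comparisons over all steps. The unnormalized sum defining $h$ appears in that proof as $T_A$. We also take from them the use of a cluster's best item to dominate its median quality, and the use of $\mathcal S^*$ to bound $Q(\mathcal O)$. Mapping optimal items to nearby proxies, injectively when possible, is a standard core-set technique (Indyk et al., 2014; Ceccarello et al., 2017). What we add is the extension of the greedy estimate to all subsets of the pool, and its use to bound every stage directly by the output.

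## Appendix B. Proofs of Lemmas and Theorems

We use the normalization of Section 2.2 throughout.

### B.1 Proof of Lemma 1

Let $\Delta_j(x)=\frac12q(x)+\sum_{i<j}d(x,z_i)$ be the score of $x$ at step $j$ of the final run. Then

$$
\sum_{j=1}^k\Delta_j(z_j)=\frac12F(\mathcal S),\qquad
\sum_{j=1}^k\Delta_j(x)=\frac k2\bigl(q(x)+(k-1)h(x)\bigr).
$$

If $x\in\mathcal P$ is still available at step $j$, then $\Delta_j(x)\le\Delta_j(z_j)$. Otherwise $x=z_i$ for some $i<j$, and the triangle inequality gives

$$
\Delta_j(z_i)\le\Delta_j(z_j)+\tfrac12q(z_i)+k\,d(z_i,z_j).
$$

Sum over $x\in A$ and over $j$. Each pair $i<j$ contributes its extra terms at most once, so

$$
\frac k2\bigl(Q(A)+(k-1)h(A)\bigr)
\le\frac{|A|}2F(\mathcal S)+\sum_{i<j}\Bigl(\tfrac12q(z_i)+k\,d(z_i,z_j)\Bigr)
\le\frac{|A|}2F(\mathcal S)+\frac k2F(\mathcal S).\qquad\blacksquare
$$

### B.2 Proof of Theorem 2

Let $o\in\mathcal O\setminus\mathcal P$, and let $Y=\{y_1,\dots,y_k\}$ be the selection from its part, in greedy order. The item $o$ was available at every step. Adding the $k$ greedy comparisons, then using (1) and Lemma 1, gives

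$$
k\,q(o)+\sum_{i<j}d(o,y_i)\le Q(Y)+\tfrac12D(Y)\le Q(Y)+(k-1)h(Y)\le2F(\mathcal S).
$$

Lemma 1 applied to the prefixes of $Y$ gives

$$
\sum_{i<j}h(y_i)=\sum_{t=1}^{k-1}h(\{y_1,\dots,y_t\})\le\frac{F(\mathcal S)}{k-1}\sum_{t=1}^{k-1}\Bigl(1+\frac tk\Bigr)=\frac32F(\mathcal S).
$$

Add these bounds and use $h(o)\le d(o,y_i)+h(y_i)$. The result is $k\,q(o)+\binom k2h(o)\le\frac72F(\mathcal S)$, so $q(o)+(k-1)h(o)\le\frac7kF(\mathcal S)$. Summing over $\mathcal O\setminus\mathcal P$ and applying Lemma 1 to $\mathcal O\cap\mathcal P$, we get

$$
Q(\mathcal O)+(k-1)h(\mathcal O)\le\Bigl(1+\frac{|\mathcal O\cap\mathcal P|+7|\mathcal O\setminus\mathcal P|}k\Bigr)F(\mathcal S)\le8F(\mathcal S). \tag{2}
$$

By (1), $F(\mathcal O)$ is at most twice the left side. $\blacksquare$

### B.3 Proof of Theorem 3

Let $C=\{c_1,\dots,c_m\}$. Define the cluster-level analogue $g$ of $h$, and a number $w$, by

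$$
g(x)=\binom m2^{-1}\sum_{1\le i<j\le m}d(x,c_i),\qquad
w=\binom m2^{-1}\bigl(\theta\,Q(C)+(m-1)h(C)\bigr).
$$

The function $g$ is also an average of distances, so it satisfies (1).

**Bounding $w$.** Let $B\subseteq\mathcal P$ consist of the first item selected in each kept cluster. The item from $\mathcal U_i$ has quality at least $q(c_i)$ and lies within $\rho$ of $c_i$. Hence $Q(C)\le Q(B)$ and $h(C)\le h(B)+m\rho$. By Lemma 1,

$$
k(k-1)\,w=2K\theta\,Q(C)+\frac{2k}m(k-1)h(C)\le4\gamma F(\mathcal S)+2k(k-1)\rho. \tag{3}
$$

**Discarded clusters.** Suppose $o\in\mathcal O$ lies in a discarded cluster with centroid $c$. This centroid was available throughout Step 1. Adding the $m$ greedy comparisons and using (1) gives

$$
\binom m2g(c)\le\theta\,Q(C)+\tfrac12D(C)\le\binom m2w .
$$

Thus $g(o)\le w+\rho$.

**Kept clusters.** We have $|\mathcal O\cap\mathcal U_i|\le\min\{k,|\mathcal U_i|\}\le s|\mathcal S_i|$. We can therefore give each $o\in\mathcal O\cap\mathcal U_i$ a proxy $\pi(o)\in\mathcal S_i$, using no proxy more than $s$ times. Let $A\subseteq\mathcal P$ be the set of all proxies used, so $|A|\le k$. Averaging $d(o,c_j)\le h(o)+h(c_j)$ with the weights that define $g$, and using $d(o,\pi(o))\le2\rho$, gives

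$$
g(o)\le h(o)+w\le h(\pi(o))+w+2\rho .
$$

**Combining the bounds.** The two cases give $g(\mathcal O)\le s\,h(A)+k(w+2\rho)$. By (1) for $g$, Lemma 1 for $A$, and (3),

$$
D(\mathcal O)\le2(k-1)\,g(\mathcal O)\le(4s+8\gamma)F(\mathcal S)+8k(k-1)\rho. \tag{4}
$$

Finally, Lemma 1 gives $Q(\mathcal O)\le Q(\mathcal S^*)\le2F(\mathcal S)$. Adding this to (4) yields $F(\mathcal O)\le\alpha F(\mathcal S)+\beta r$. $\blacksquare$

### B.4 Proof of Proposition 4

We work on the real line and let $\varepsilon\to0$ with the parameters fixed. Place $k$ items of quality $\varepsilon$ at distinct points of $L=[0,\varepsilon]$, and $k$ items of quality $0$ in $R=[1-\varepsilon,1]$. Each occupied point forms one cluster, so $r=0$.

The set $\mathcal S^*$ lies in $L$. Splitting $k$ items as evenly as possible between $L$ and $R$ shows that $F(\mathcal O)\ge(1-2\varepsilon)\binom k2$. If the pool has at most $t$ items in $R$, then $D(\mathcal S)\le2t(k-1)+O(\varepsilon)$. Consider three versions of this instance.

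1. The items in $R$ have distinct locations. We may take $t=m$, and $Q(\mathcal S)=O(\varepsilon)$. Hence $\alpha'\ge k/(4m)$.
2. The items in $R$ share one location. We may take $t=k'$, and $Q(\mathcal S)=O(\varepsilon)$. Hence $\alpha'\ge k/(4k')$.
3. If $\theta>0$, modify the second version by raising the quality of $m$ items in $L$ to $(m-1)/\theta+\varepsilon$. Throughout Step 1 their scores exceed $m-1$, while for small $\varepsilon$ all other scores are at most $m-1$. Exactly their clusters are kept, so we may take $t=0$. Then $F(\mathcal S)\le m(m-1)/\theta+O(\varepsilon)$, and hence $\alpha'\ge K\theta/2$.

Also $\alpha'\ge1$, since $0<F(\mathcal S)\le F(\mathcal O)$ in these instances. Therefore $\alpha\le6+4k/k'+8\gamma\le(6+16+32)\alpha'$. $\blacksquare$

### B.5 Unordered Pairs

Keep the algorithms unchanged, and let $\mathcal O$ maximize $F^\circ=Q+\frac12D$. Note that $F\le2F^\circ$. Inequalities (2) and (4) hold for every $k$-set, since their proofs do not use optimality.

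For DGDS, (1) and (2) give $F^\circ(\mathcal O)\le8F(\mathcal S)\le16F^\circ(\mathcal S)$.

For MUSS, one of the $j$ best items of $\mathcal S^*$ is available at step $j$ of the final run. So $\Delta_j(z_j)$ is at least half the $j$-th largest quality, and summing over $j$ gives $Q(\mathcal S^*)\le F(\mathcal S)$. Together with (4), this yields

$$
F^\circ(\mathcal O)\le(1+2s+4\gamma)F(\mathcal S)+4k(k-1)\rho\le\alpha F^\circ(\mathcal S)+\beta r.\qquad\blacksquare
$$
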